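# Random-Mapping Laws for Inter-Event Times of Generic Non-Resonant Linear Systems under Randomly Assigned Region-Based Self-Triggering

Claude

*Autonomous unpublished manuscript*

**Abstract**—A region-based self-triggered controller is a table that attaches an inter-event time (IET) to each cone of a partition of the state space. This paper asks what a typical table does. We take $N$ small, regular, symmetric cones and let $N\to\infty$. Their IETs are drawn independently from a bounded density, on a range where the sampled transition matrix is invertible. We assume a generic rank condition and a non-resonance condition. The latter is automatic for planar systems, and holds in every dimension under sufficiently fast sampling. With probability tending to one, the IETs from any given initial state lock into a stable periodic pattern. The transient and the period have order $\sqrt N$. Their limit law, and that of the basin volumes, are those of a uniformly random map of a finite set. In particular, two non-collinear initial states reach the same pattern with limiting probability $2/3$. Invariant lines and other short periodic orbits occur in Poisson numbers, but attract a vanishing fraction of the states.

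**Index Terms**—Self-triggered control, inter-event times, random mappings, products of random matrices.

## I. Introduction

Region-based self-triggered control reads the next IET from a finite table indexed by conic regions. A scheduler serving such a loop needs to know whether its traffic becomes periodic, how long this takes, and how long the pattern is. Rajan and Tallapragada [1] study steady-state IETs for a given table. In their second example they assign IETs arbitrarily to 50 cones of equal area, and find four positively invariant subregions. This raises the question of what one should expect from an arbitrary table, and whether trajectories actually end up in such subregions. We answer it for fine tables filled at random.

### A. Literature review

Sampling rules based on conic regions go back to [2]. Reference [1] gives conditions for the existence and local stability of subregions that produce a constant IET or a prescribed periodic sequence. Planar event-triggered systems are analyzed in [3], [4]. Reference [5] studies periodic and chaotic traffic through invariant subspaces and finite abstractions. These works concern an individual rule, and do not give the typical length or basin size of a pattern.

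Piecewise contractions are asymptotically periodic for typical partitions in several settings [6], [7]. Those results need every branch to contract, whereas our maps contract only on average. They also give no law for the period. Random conewise linear systems are studied in [8] in the opposite regime of two cones and large dimension.

Cycle lengths and component sizes of random maps of a finite set are classical [9]–[11]. Such maps have long served as a heuristic model of discretized chaotic dynamics [12]. We borrow from this theory the idea of revealing a random table along a trajectory, and the Poisson approximation of repeats [13]. We also use the contraction of random matrix products [14], [15] and the smoothing of analytic pushforward measures by convolution [16]. To our knowledge, randomly assigned region-based rules have not been analyzed before.

### B. Contributions

The main result, Theorem 6, identifies the joint limit law of transients, periods and final patterns. It assumes a generic rank condition (A1), the random model (A2), and a non-resonance condition (A3). The system, the partition and the IET distribution enter the limit through a single scale factor. We verify (A3) for all planar systems satisfying (A1)–(A2). In higher dimensions we verify it for fast sampling and for narrow ranges around all but countably many IETs.

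The difficulty is that the state is not discretized. Returning to a cone does not close a cycle, because the trajectory may follow its earlier path for a while and then leave it. We show that returns which last forever form a Poisson process, and that the other returns do not affect the limit.

Theorem 8, which needs only (A1)–(A2), gives a Poisson law for invariant lines and short periodic orbits. Under (A3) these orbits attract a vanishing volume. As a result, a loop can be unstable with probability bounded away from zero while each given initial state converges with probability tending to one.

### C. Notation

Let $n\ge2$ and $d:=n-1$. The space $\mathcal X$ of lines through the origin of $\mathbb R^n$ carries the angular distance $\operatorname{dist}$ and the uniform probability measure $\operatorname{vol}$. Lines are represented by unit vectors. A *word* is a finite sequence of IETs, which are its *letters*. Constants $c,C>0$ do not depend on $N$ and may change from line to line.

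## II. Problem Setup

This section describes the system, the random rule and the objective.

### A. System Dynamics

Consider
$$\dot x(t)=Ax(t)+Bu(t),\qquad u(t)=Kx(t_k),\quad t\in[t_k,t_{k+1}).$$
With $A_c:=A+BK$ and $\Phi(\tau):=\int_0^\tau e^{As}\,ds$, we have
$$x(t_{k+1})=G(t_{k+1}-t_k)\,x(t_k),\qquad G(\tau):=I+\Phi(\tau)A_c .$$
For a word $w=(\tau_1,\dots,\tau_k)$, put $G_w:=G(\tau_k)\cdots G(\tau_1)$. When this matrix is invertible, $g_w$ denotes its action on $\mathcal X$.

**(A1)** $A_c$ has distinct eigenvalues, and $I$, $A_c$, $BKA_c$ generate $\mathbb R^{n\times n}$ as a Lie algebra.

### B. Randomly Assigned Region-Based Rule

Partition $\mathcal X$ into $N$ Borel *cells*, that is, symmetric cones. Give the cells independent IETs with law $\nu$. This table is drawn once and then kept fixed. If $\tau(z)$ is the entry of the cell containing $z$, the rule is $t_{k+1}-t_k=\tau(x(t_k))$. The direction of the state then evolves by the gamma map of [1], taken on lines:
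$$\gamma(z):=g_{\tau(z)}z .$$
We write $y\sim z$ when $y$ and $z$ lie in the same cell, and set $\delta:=N^{-1/d}$.

**(A2)** The law $\nu$ is fixed and has a bounded density on a compact interval $J\subset(0,\infty)$ on which $G$ is invertible. For a constant $c_0$, every cell has diameter at most $c_0\delta$, and for all $r>0$ the points within distance $r$ of a cell other than their own have volume at most $c_0r/\delta$.

Convex cells of diameter $O(\delta)$ satisfy the last condition, since each has boundary area $O(\delta^{d-1})$. The final assumption limits very quick returns.

**(A3)** For each $s\ge1$, if $z$ and $w$ are independent with laws $\operatorname{vol}$ and $\nu^s$, then $\Pr[\operatorname{dist}(g_wz,z)\le r]=o(r^{d/2})$ as $r\to0$.

### C. Objective

Say that $z\in\mathcal X$ *settles* if its $\gamma$-orbit converges to an asymptotically stable periodic orbit whose points are interior to their cells. Its IET sequence is then eventually periodic. Let $T(z)$ be its least preperiod and $P(z)$ its least period. Its *pattern* is the repeated word, up to cyclic shift. The *basin* of a pattern is the set of directions that settle to it. We seek the laws of these objects as $N\to\infty$.

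## III. Analysis of Evolution of Inter-Event Times

Until it revisits a cell, a trajectory sees independent IETs. We therefore study independent sampling first and revisits afterwards. We begin with a simple test for (A1).

**Lemma 1** *(Sufficient condition for the rank assumption).* Suppose that there is a single input, $(A,B)$ is controllable, $(K,A)$ is observable, $A_c$ is invertible with distinct eigenvalues, and $KA_cB\ne0$. Then (A1) holds.

*Proof.* The pair $(A_c,B)$ is controllable and $(KA_c,A_c)$ is observable. Choose a basis in which $B=e_1$ and $KA_c$ is a multiple of $e_1^{\mathsf T}$. The Lie algebra then contains $E:=e_1e_1^{\mathsf T}$. Split $A_c$ into blocks $A_{ij}$ of sizes $1$ and $n-1$.

The operator $[E,\cdot]$ has eigenvalues $1,-1,0$ on the upper right, lower left and block diagonal parts. So the algebra contains these three parts of $A_c$ separately, and hence also $\operatorname{diag}(0,A_{22})$. Repeated brackets give the off-diagonal blocks $A_{22}^kA_{21}$ and $A_{12}A_{22}^k$. By the Hautus test, $(A_{22},A_{21})$ is controllable and $(A_{12},A_{22})$ is observable. Thus all off-diagonal blocks occur. Together with $E$, they generate $\mathbb R^{n\times n}$. ∎

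Failure of (A1) is an algebraic condition on $(A,B,K)$. Padding with zero inputs, Lemma 1 shows that (A1) is generic for any number of inputs.

**Lemma 2** *(Independent sampling).* Assume (A1)–(A2). There exist $m\in\mathbb N$, $\alpha,\eta\in(0,1)$, $C>0$ and a stationary probability measure $\mu\le C\operatorname{vol}$ with the following properties. For $w$ with law $\nu^k$, all $x,y\in\mathcal X$, all $r>0$ and all Borel sets $U$:

- (a) $\Pr[g_wx\in U]\le C\operatorname{vol}(U)$ if $k\ge m$;
- (b) $\Pr[\operatorname{dist}(g_wx,y)\le r]\le Cr^{1/n}$ if $k\ge1$;
- (c) $\mathbb E\operatorname{dist}(g_wx,g_wy)^\alpha\le C\eta^k\operatorname{dist}(x,y)^\alpha$ and $\mathbb E\|Dg_w(x)\|^\alpha\le C\eta^k$;
- (d) $|\Pr[g_wx\in U]-\mu(U)|\le C\eta^k$.

The same $m$ serves for all such $\nu$ supported in a given compact interval $J_0\subset[0,\infty)$ on which $G$ is invertible.

*Proof.* (a) Put $R:=G^{-1}G'$. Then $R(0)=A_c$ and $R'(0)=-BKA_c$. For the moment allow all real letters at which $G$ is invertible. Let $V(w)$ be the span of $I$ and the matrices
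$$G_w^{-1}\,\partial G_w/\partial\tau_i=G_u^{-1}R(\tau_i)G_u,\qquad u=(\tau_1,\dots,\tau_{i-1}).$$
Choose a word $w$, of length $k_0$ say, that maximizes $\dim V(w)$. Appending letters cannot enlarge $V(w)$. Hence $G_wV(w)G_w^{-1}$ contains the span $W$ of $I$ and all matrices $G_u^{-1}R(\tau)G_u$, with $u$ and $\tau$ arbitrary.

The map $X\mapsto G(\sigma)^{-1}XG(\sigma)$ sends $W$ onto itself. Differentiating in $\sigma$ gives $[W,R(\sigma)]\subset W$. So $W$ contains $A_c$ and $BKA_c$ and is invariant under brackets with them. By (A1), $W=\mathbb R^{n\times n}$.

Thus $G_w$ and its partial derivatives span $\mathbb R^{n\times n}$ at one point of $\mathbb R^{k_0}$. By analyticity they do so almost everywhere. So the induced map $J_0^{k_0}\to PGL_n(\mathbb R)$ is a submersion almost everywhere. An analytic map with this property sends a bounded, compactly supported density to an $L^p$ density for some $p>1$ [16, Theorem 1.1].

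Apply this to Lebesgue measure on $J_0^{k_0}$, a multiple of which dominates $\nu^{k_0}$. By Young's convolution inequality, the class of $G_w$ has a bounded Haar density for some length $m$ that does not depend on $\nu$. This compactly supported law is dominated by a finite measure invariant under left multiplication by orthogonal matrices. The image of that measure under $g\mapsto gx$ is a fixed multiple of $\operatorname{vol}$. This proves (a) for $k=m$. For larger $k$, condition on the first $k-m$ letters.

(b) By conditioning, take $k=1$. The function $f(\tau):=G(\tau)x\wedge y$ is not identically zero. Otherwise $x$ would be an eigenvector of every $G(\tau)$, hence of $A_c$ and $BKA_c$, contrary to (A1).

Since $G'(\tau)=e^{A\tau}A_c$, the function $f$ solves a fixed linear differential equation of order $n+1$. By compactness, $\max_{0\le j\le n}\|f^{(j)}(\tau)\|$ is bounded below uniformly in $x$, $y$ and $\tau\in J$. So $J$ splits into boundedly many intervals, on each of which one component of one such derivative stays away from zero. Van der Corput's sublevel estimate bounds the length of $\{\|f\|\le r\}$ by $Cr^{1/n}$, which gives (b).

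(c) By the proof of (a), the semigroup generated by $G(\operatorname{supp}\nu)$ has positive Haar measure in $PGL_n(\mathbb R)$, so it is Zariski dense. Such a semigroup is strongly irreducible and proximal [15]. For a compactly supported law with these two properties, the first inequality is Le Page's theorem [14, Part A, Chapter V, §2]. The second follows from Fatou's lemma, letting $y\to x$ along $d$ orthonormal directions.

(d) For words of length $m$, the law of $g_wy$ is continuous in $y$ in total variation, because right translation is continuous in $L^1(PGL_n(\mathbb R))$. Together with (c), this gives a length at which the laws of $g_wx$ and $g_wy$ are within $1/2$ in total variation for all $x,y$. Dobrushin's contraction argument gives $\mu$ and (d). Stationarity and (a) give $\mu\le C\operatorname{vol}$. ∎

We can now verify (A3) in several regimes.

**Proposition 3** *(Sufficient conditions for non-resonance).* Under (A1)–(A2), each of the following implies (A3).

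- (i) $n=2$.
- (ii) $J\subset(0,\tau^*]$, where $\tau^*>0$ depends only on the system.
- (iii) $J$ lies in a sufficiently small neighborhood of $\tau_0$, where $\tau_0>0$ is outside a countable set that depends only on the system.

*Proof.* For a fixed length $s$ and small positive letters,
$$G_w=I+(\tau_1+\dots+\tau_s)\big(A_c+O(\max_i\tau_i)\big),\tag{1}$$
so $G_w$ has distinct eigenvalues.

For $s\ge m$, Lemma 2(a) bounds the probability in (A3) by $O(r^d)$. The same bound holds if $G_w$ has distinct eigenvalues for all $w\in J^s$, because all fixed points in the compact family $\{g_w\}$ are then nondegenerate.

For (ii), fix $J_0=[0,\tau_1]$ with $\tau_1$ small, and the corresponding $m$. Then choose $\tau^*\le\tau_1$ using (1) for all $s<m$. For (iii), exclude the $\tau_0$ at which $G(\tau_0)$ is singular or has a power with a repeated eigenvalue. By (1) and analyticity, these form a countable set. Fix a neighborhood $J_0$ of $\tau_0$ and its $m$, and then shrink $J$.

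For (i), fix $s$ and let $t(w)$ be the distance from $G_w$ to the scalar matrices. At $z=(\cos\theta,\sin\theta)$, the function $z\wedge G_wz$ is a combination of $1,\cos2\theta,\sin2\theta$ whose coefficient vector has norm comparable to $t(w)$. Hence
$$\operatorname{vol}\{z:\operatorname{dist}(g_wz,z)\le r\}\le C\sqrt{r/t(w)} .$$
For almost every $w$ the eigenvalues of $G_w$ are distinct, and the left side is then $O(r)$. By dominated convergence, it suffices to show that $\mathbb E\,t(w)^{-1/2}<\infty$.

The matrix $R(\tau)$ is never scalar. Indeed, $R(\tau)=aI$ gives $(e^{A\tau}-a\Phi(\tau))A_c=aI$. Then $A_c$ commutes with $A$, hence with $BKA_c$, contrary to (A1). So $G$ immerses $J$ in $PGL_2(\mathbb R)$ and spends time $O(t)$ in any ball of radius $t$. Conditioning on all but the last letter gives $\Pr[t(w)\le t]=O(t)$, which is enough. ∎

The next quantity sets the time scale.

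**Definition 4** *(Capture probability).* Let $y_0,y_0'$ be independent with law $\mu$. Drive both by one independent sequence of i.i.d. letters with law $\nu$, obtaining $y_k,y_k'$. Put
$$a_N:=\Pr[\,y_k\sim y_k'\text{ for all }k\ge0\,].$$
Define $a_{N,L}$ in the same way, using only $0\le k<L$. •

**Lemma 5** *(Order of the capture probability).* Under (A1)–(A2), $c/N\le a_N\le C/N$. Moreover, $0\le a_{N,L}-a_N\le C\theta^L/N$, where $\theta:=\eta^{1/(1+\alpha)}$.

*Proof.* For $0<e\le c_0$, let $U_e$ be the event $\operatorname{dist}(y_0,y_0')\le e\delta$. Given $y_0$ and the letters, it has probability at most $Ce^d/N$. Taking $e=c_0$ gives the upper bound on $a_N$. Splitting $\mathcal X$ into $O((e\delta)^{-d})$ sets of diameter at most $e\delta$ and applying Cauchy–Schwarz gives $\Pr[U_e]\ge ce^d/N$.

Put $r_k:=\sqrt e\,\theta^k\delta$. If $y_k\not\sim y_k'$, then either $y_k$ is within $r_k$ of another cell or $\operatorname{dist}(y_k,y_k')>r_k$. Since $y_k$ has law $\mu$, (A2), Lemma 2(c) and Markov's inequality give
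$$\Pr[U_e,\ y_k\not\sim y_k']\le C\,\frac{e^d}{N}\,(e^{1/2}+e^{\alpha/2})\,\theta^k .$$
Summing over $k\ge0$ with $e$ small gives the lower bound. Summing over $k\ge L$ with $e=c_0$ gives the last claim. ∎

### A. Convergence of IETs to a periodic sequence

We now state the main result.

**Theorem 6** *(Random-mapping law).* Assume (A1)–(A3), and fix distinct $z_1,\dots,z_q\in\mathcal X$. With probability tending to one as $N\to\infty$, all of them settle. The vector
$$\big(\sqrt{a_N}\,T(z_p),\ \sqrt{a_N}\,P(z_p)\big)_{p\le q}$$
and the partition of $\{1,\dots,q\}$ by pattern converge jointly in law.

The limit is the same as for $q$ distinct points under a uniformly random self-map of an $M$-element set, as $M\to\infty$. There, preperiods and periods are divided by $\sqrt M$, and points are grouped by the cycle they reach. For $q=1$ the limit has density $e^{-(u+v)^2/2}$ on $u,v>0$.

*Proof.* We compare the closed loop with independently sampled chains. Steps 1 and 2 control the encounters of these chains. Steps 3 and 4 build the true trajectories from them, and Step 5 takes the limit.

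Fix $H>0$ and set
$$S:=\lfloor Ha_N^{-1/2}\rfloor\asymp\sqrt N,\qquad L:=\lceil(\log N)^3\rceil,\qquad\kappa:=\delta^{1/n}.$$
The symbol $\lesssim$ hides constants and powers of $L$. A quantity is *negligible* if it is $O(N^{-a})$ for every $a$. Let $\Lambda\ge1$ be a Lipschitz constant for all $g_\tau$ with $\tau\in J$. Call two points *close* if their distance is at most $3\Lambda c_0\delta$.

An *index* is a pair $i=(p,k)$, consisting of a chain number $p\le q$ and a time $0\le k\le S$. Order the indices lexicographically. Write $i+s:=(p,k+s)$, and put $|i-j|:=\infty$ for indices in different chains. Take independent letters $\omega_i$ with law $\nu$, and define the *free chains* by
$$Y_{(p,0)}=z_p,\qquad Y_{i+1}=g_{\omega_i}Y_i .$$

By Lemma 2(d) and the Markov property, boundedly many stretches of these chains, separated by gaps of at least $L$, are independent up to a negligible error in total variation. A stretch starting at time $L$ or later is stationary up to such an error. We consider only polynomially many events, so we suppress these errors. Lemma 2 also gives two estimates.

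- **(E1)** A point $Y_j$ at time at least $L$ is close to a point independent of it with probability $O(1/N)$.
- **(E2)** A point produced by a last letter that is independent of the conditioning is close to a given point with conditional probability $O(\kappa)$.

*Step 1: Encounters are isolated.* A *meeting* is a pair of distinct indices $i,j$ with $Y_i$ close to $Y_j$. A pair is *admissible* if its indices are more than $100L$ from each other and from both ends of their chains. We claim that, with probability tending to one:

**(G1)** Every meeting is admissible, and indices of different meetings are more than $20L$ apart.

Inadmissible pairs fall into three classes.

- Both times are at most $300L$. There are $O(L^2)$ such pairs. Each is a meeting with probability $O(\kappa)$, by (E2) or because the $z_p$ are distinct.
- Both times are at least $m$, and $|i-j|=s\le100L$. For $s<m$ the probability is $o(N^{-1/2})$, by Lemma 2(a) and (A3). For $s\ge m$ it is $O(1/N)$. There are $O(S)$ pairs for each $s$.
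- The remaining $O(LS)$ pairs each have probability $O(1/N)$, by (E1).

So the expected number of inadmissible meetings tends to zero.

Next take distinct admissible pairs $\{i,j\}$ and $\{i',j'\}$ with $|i-i'|\le20L$. Then $j,j'$ are more than $80L$ from $i,i'$. If $|j-j'|\ge L$, both pairs are meetings with probability $O(N^{-2})$, by (E1).

Otherwise we have two independent stretches, one containing $i,i'$ and the other $j,j'$. Exchanging the stretches or the pairs if necessary, assume $j'>j$. Condition on the first stretch, and apply (E1) to $Y_j$ and (E2) to $Y_{j'}$. The probability is $O(\kappa/N)$. The expected number of such double meetings is therefore
$$\lesssim S^3N^{-2}+S^2\kappa N^{-1}.\tag{2}$$
This tends to zero, which proves (G1).

*Step 2: Paths that reuse table entries.* For an admissible pair $i<j$ and $1\le s\le L$, define the *spliced path* $Z_t^{i,j,s}$, $0\le t\le3L$. It starts at $Y_j$. At step $t$ it uses the letter $\omega_{i+t}$ if $t<s$, and $\omega_{j+t}$ if $t\ge s$.

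Call $(i,j)$ a *contact* if $Y_i\sim Y_j$. It is a *capture* if $Z_t^{i,j,L}\sim Y_{i+t}$ for all $0\le t<L$. The *duration* $h$ of a contact is the first $t<L$ at which this relation fails, and $h:=L$ for a capture.

Let $\varepsilon:=\eta^{L/(2\alpha)}$, which is negligible. Let $b:=\lceil c_1\log N\rceil$ with $c_1$ a large constant. With probability tending to one, the following also hold.

**(G2)** For every contact $(i,j)$, every $s$, and $s<t<3L$, the point $Z_t^{i,j,s}$ shares its cell with none of the following: an earlier point of the same spliced path, a point of a spliced path of another contact, or a point $Y_k$ with $k$ outside the open interval $(j,j+3L)$.

**(G3)** For all admissible $i<j$ and all $s$,
$$\operatorname{dist}(Z_{3L}^{i,j,s},Y_{j+3L})\le\varepsilon,\qquad\operatorname{dist}(Z_L^{i,j,L},Y_{i+L})\le\varepsilon .$$

**(G4)** Consider the free chains from time $L$ on, and all spliced paths prefixed by $Y_{j-L},\dots,Y_{j-1}$. All their points are farther than $N^{-3}$ from other cells. Along them, the derivative of every block of $b$ steps has norm at most $1/4$.

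For (G2), fix $i,j,s,t$. The contact has probability $O(1/N)$. A coincidence with one specified point of the same path, or one specified $Y_k$, costs a further factor $O(\kappa)$. This follows from (E2) applied to $\omega_{j+t-1}$, or to $\omega_{k-1}$ when $k\ge j+3L$ is in the chain of $j$.

Use this bound for the path itself, and for the $O(L)$ indices $k$ within $5L$ of $i$, of $j$, or of the start of a chain. For every other $k$, (E1) gives the joint bound $O(N^{-2})$. For two contacts, (G1) lets us assume four independent stretches, and the joint bound is $O(\kappa N^{-2})$. The total is
$$\lesssim S^2\kappa N^{-1}+S^3N^{-2}+S^4\kappa N^{-2},$$
which tends to zero.

In each inequality of (G3), two points are driven by at least $L$ common letters that are independent of both. By Lemma 2(c), the failure probability is $O(\eta^{L/2})$.

Each path in (G4) is a stationary free chain, up to the suppressed errors. There are $\lesssim N$ conditions. Each fails with probability $O(N^{-2})$, by (A2) or by Lemma 2(c) with $c_1$ large.

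*Step 3: A finite skeleton.* Assume (G1)–(G4). Scan the indices in order, retaining their points and letters. Suppose the scan reaches the later index $j$ of a contact $(i,j)$ whose earlier index was retained. Let $h$ be its duration and write $Z:=Z^{i,j,h}$.

- If the contact is not a capture, replace the points and letters at $j,\dots,j+3L-1$ by those of $Z$, and continue.
- If it is a capture, make this replacement at $j,\dots,j+L-1$. Declare $i+L$ to be the successor of $j+L-1$. Discard the rest of this chain and pass to the next one.

Every other retained index $k$ has successor $k+1$. By (G1), the replacements do not overlap, and $i,\dots,i+L$ are retained and unmodified. Call the result the *skeleton*. It is *closed* if every chain ends in a capture. In that case, following successors from $(p,0)$ gives an eventually periodic *route*.

We claim that the only pairs of skeleton points sharing a cell are
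$$Y_{i+t}\ \text{ and }\ Z_t,\qquad0\le t<h,\tag{3}$$
for the contacts used in the scan.

The points $Z_t$ with $t>h$ share no cell, by (G2). Give every other skeleton point an *anchor*. This is $k$ for an unmodified point $Y_k$, including $Z_0=Y_j$, and it is $i+t$ for $Z_t$ with $1\le t\le h$. Each such point is within $\Lambda c_0\delta$ of the free point at its anchor. So two of them can share a cell only if their anchors are equal or form a meeting.

Equal anchors give (3) with $t\ge1$, since $Z_h\not\sim Y_{i+h}$ for a non-capture. By (G1), the anchors $i+t$ with $t\ge1$ belong to no meeting. So distinct anchors require two unmodified points, which give (3) with $t=0$. This proves the claim.

Both points in (3) carry the letter $\omega_{i+t}$. Hence the skeleton assigns letters to cells consistently. The first skeleton index $k$ in any cell carries its own letter $\omega_k$.

*Step 4: The closed loop follows the skeleton.* Generate the table as follows. Run the closed loop from $z_1,\dots,z_q$ in turn, each up to time $S$. Whenever the state at index $k$ is in a cell with no entry, enter $\omega_k$. Finally, fill the remaining cells independently. Each letter is independent of the past when it is offered, so this table has law $\nu^N$.

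Assume (G1)–(G4) and that the skeleton is closed. A route consists of exact orbit segments of length at least $L$, separated by jumps of size at most $\varepsilon$, by (G3). On its first segment the true trajectory coincides with the route. On later segments, (G4) applies to every point and every block.

Compositions of at most $b$ maps have first and second derivatives bounded by a power of $N$, while $\varepsilon$ is negligible. So for large $N$, each block has derivative at most $1/2$ throughout the ball of radius $2\varepsilon$ about its initial point. Cut a segment into blocks and a remainder shorter than $b$. For points within $2\varepsilon$ of its start, driven by its letters, we obtain two facts:

- they stay within $2\Lambda^b\varepsilon<N^{-3}$ of the segment, hence in the same cells;
- their distances are multiplied by at most $\Lambda^b2^{-\lfloor L/b\rfloor}\le1/4$.

After the next jump, the error is therefore at most $3\varepsilon/2$. Induction, using the consistency from Step 3, shows that each true trajectory visits the cells and uses the letters of its route forever.

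The same estimates show that one turn around a skeleton cycle, starting just after a jump, contracts a closed ball into its interior. This gives an asymptotically stable periodic orbit interior to the cells, and so every $z_p$ settles.

The table entries are almost surely distinct, so the IET sequence determines the sequence of cells. By (3) and (G1), a route never has more than $L$ consecutive points in shared cells. Consequently $P(z_p)$ equals the period of the route, $T(z_p)$ is within $L$ of its preperiod, and different cycles have different patterns.

Contacts that are not captures do not change any length. Thus, up to errors $O(qL)$, the quantities in the theorem are given by the following rule.

> For $p=1,\dots,q$, cut chain $p$ at the first $j$ for which there is a capture $(i,j)$ with $i$ not previously cut away. Glue $j$ to $i$.

*Step 5: Poisson limit.* We use [13, Theorem 2]. Let $\xi_e$ be indicators with means $p_e$ and neighborhoods $\mathcal B_e\ni e$. Their joint law is within $4(\beta_1+\beta_2+\beta_3)$, in total variation, of independent Poisson variables with the same means, where
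$$\beta_1=\sum_e\sum_{e'\in\mathcal B_e}p_ep_{e'},\qquad\beta_2=\sum_e\sum_{e'\in\mathcal B_e\setminus\{e\}}\mathbb E\,\xi_e\xi_{e'},$$
$$\beta_3=\sum_e\mathbb E\big|\mathbb E[\xi_e-p_e\mid\xi_{e'},\,e'\notin\mathcal B_e]\big| .$$

Let $\xi_e$ indicate that the admissible pair $e=(i,j)$ is a capture. Let $\mathcal B_e$ consist of the pairs with an index within $3L$ of $i$ or $j$. By Lemma 5, $p_e=a_N(1+o(1))$ uniformly in $e$. Then $\beta_1\lesssim S^3N^{-2}$, and $\beta_2$ is bounded by (2). The indicator $\xi_e$ depends only on $Y_j$ and the stretch $[i,i+L]$, so $\beta_3$ is negligible.

Multiply all times by $\sqrt{a_N}$. The captures then converge to a unit-rate Poisson process on the ordered pairs $i<j$ of points of $\{1,\dots,q\}\times[0,H]$. The cut-and-glue rule is almost surely continuous at this limit. A chain is certainly cut if it contains both indices of a capture. So the limiting probability that the skeleton is not closed is at most $qe^{-H^2/2}$. Letting $H\to\infty$ proves settling and convergence in law.

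A uniformly random map of $M$ points is explored by the same cut-and-glue rule, applied to repeats in $q$ independent uniform sequences. After scaling by $M^{-1/2}$, these repeats have the same Poisson limit, as in the classical birthday problem. So the two limit laws agree. For $q=1$, the Poisson point $(u,u+v)$ with the smallest second coordinate has density $e^{-(u+v)^2/2}$. ∎

Theorem 6 and its proof also determine the basins and the long-run performance. Put
$$\bar\tau:=\int\tau\,d\nu(\tau),\qquad\chi:=\iint\log\|G(\tau)y\|\,d\mu(y)\,d\nu(\tau).$$
By Furstenberg's formula [14], $\chi$ is the top Lyapunov exponent under independent sampling.

**Corollary 7** *(Basins and performance).* Assume (A1)–(A3), and let $N\to\infty$.

- (i) Two fixed distinct directions settle to the same pattern with probability tending to $2/3$. The decreasing sequence of basin volumes converges in law to the Poisson–Dirichlet distribution with parameter $1/2$.
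- (ii) If $\ell_N=o(\sqrt N)$, the directions whose IETs are eventually periodic with period at most $\ell_N$ have volume tending to zero in probability.
- (iii) For a fixed nonzero initial state, the limits $\lim_kt_k/k$ and $\lim_kk^{-1}\log\|x(t_k)\|$ exist with probability tending to one. They converge in probability to $\bar\tau$ and $\chi$.

*Proof.* (i) In the Poisson limit, let $s_1<s_2$ be the total retained lengths at the first two cuts. Cuts occur at rate $s$ when the retained length is $s$, so $(s_1/s_2)^2$ is uniform on $[0,1]$. The second cut is glued to a uniform retained point. This point is in the first chain with probability $\mathbb E[s_1/s_2]=2/3$.

Next integrate Theorem 6 over independent uniform $z_1,\dots,z_q$. The partition sampled from the basins has the same limit as the partition sampled from the components of a random map. The ranked relative sizes of those components converge to Poisson–Dirichlet$(1/2)$ [10]. By Kingman's correspondence [11, Chapter 2], convergence of the sampled partitions for every $q$ is equivalent to convergence of the ranked masses.

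(ii) The limit law of $\sqrt{a_N}P(z)$ has no atom at zero. Now integrate over $z$.

(iii) In the proof of Theorem 6 take $q=1$, and let $(i,j)$ be the closing capture. The two limits are averages over the periodic orbit of $\phi(y,\tau)=\tau$ and $\phi(y,\tau)=\log\|G(\tau)y\|$. That orbit agrees with the free stretch $[i,j)$ up to negligible errors, except at $O(L)$ indices per contact. The expected number of contacts is $O(1)$.

Let $\bar\phi$ be the mean of $\phi$ under $\mu\otimes\nu$. The free chain does not depend on $N$ and is uniformly ergodic. Its strong law gives
$$\max_{k\le S}\Big|\sum_{l<k}\big(\phi(Y_l,\omega_l)-\bar\phi\big)\Big|=o(S)\quad\text{almost surely}.$$
Since $(j-i)/S$ is bounded away from zero in probability, the claim follows on letting $H\to\infty$. ∎

### B. Invariant lines and short periodic orbits

Short patterns attract little volume, but they need not be rare among tables. A periodic orbit of $\gamma$ has a word $w$, defined up to cyclic shift, and a real *multiplier* $\lambda$ given by $G_wx=\lambda x$. Orbits of period one are the positively invariant lines of [1].

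**Theorem 8** *(Poisson law for short orbits).* Assume (A1)–(A2). For each $\ell$, let $F_\ell\subset J^\ell\times\mathbb R$ be a Borel set invariant under cyclic shifts of the word. Let $X_\ell$ count the orbits of least period $\ell$ with $(w,\lambda)\in F_\ell$, and put
$$f_\ell:=\int\#\{\lambda\in\mathbb R:\det(G_w-\lambda I)=0,\ (w,\lambda)\in F_\ell\}\,d\nu^\ell(w).$$
As $N\to\infty$, any finitely many of the $X_\ell$ converge jointly in law to independent Poisson variables with means $f_\ell/\ell$.

*Proof.* A mixed factorial moment is the expected number of ordered lists of distinct orbits, of the prescribed types, with given periods $\ell_1,\dots,\ell_r$. Marking a starting point on each orbit multiplies this count by $\ell_1\cdots\ell_r$. All points in such a list are distinct. Let $\Pi$ be the partition of their positions according to the cells they occupy.

Fix $\Pi$ and draw one independent letter per block, producing words $w^1,\dots,w^r$. The expected number of marked lists with partition $\Pi$ equals the expected number of tuples of eigenlines of $G_{w^1},\dots,G_{w^r}$, of the prescribed types, whose orbit points are distinct and are grouped into cells exactly as in $\Pi$. To see this, sum over all injective labelings of the blocks by cells. The table entries have the same law for every labeling, and each such tuple fits exactly one labeling.

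By (1) and analyticity, each $G_{w^a}$ almost surely has distinct eigenvalues, even when letters repeat. So there are at most $n^r$ tuples. Their law does not depend on $N$, while the cell diameters tend to zero. By dominated convergence, only the partition into singletons contributes in the limit.

For that partition all letters are independent, and the orbit points are almost surely distinct. Indeed, a repeated point would be fixed by $g_u$ and $g_{u'}$ for two nonempty words built from disjoint sets of these letters. Almost surely $g_u$ has at most $n$ fixed points. By Lemma 2(b), each is fixed by $g_{u'}$ with probability zero.

The factorial moment therefore tends to $\prod_af_{\ell_a}/\ell_a$, which identifies the limit. ∎

**Remark 9** *(Instability missed by simulation).* Take $F_\ell=\{|\lambda|>1\}$. Theorem 8 gives
$$\liminf_{N\to\infty}\Pr[\text{some trajectory diverges}]\ge1-\exp\Big(-\sum_\ell f_\ell/\ell\Big).$$
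If (A3) holds and $\chi<0$, Corollary 7 nevertheless shows that any fixed finite set of test trajectories converges to the origin with probability tending to one. •

## IV. Examples

We apply the results to two systems by direct calculation.

*Example 1.* Consider the double integrator $\dot x_1=x_2$, $\dot x_2=u$ with $K=[-2\ \ {-3}]$. Take $N$ equal symmetric sectors, and let $\nu$ be uniform on $J=[0.4,0.7]$.

The eigenvalues of $A_c$ are $-1,-2$, and $KA_cB=7$, so Lemma 1 gives (A1). The determinant $\det G(\tau)=1-3\tau+\tau^2$ is negative on $J$, so (A2) holds. Proposition 3(i) gives (A3).

In the coordinates $(x_1,\,x_1+x_2)$,
$$G(\tau)=\begin{bmatrix}1-\tau+\tau^2/2&\tau-3\tau^2/2\\ \tau^2/2&1-2\tau-3\tau^2/2\end{bmatrix}.$$
Its maximum absolute column sum is at most $0.8$ on $[0.4,0.6]$ and at most $1.17$ on $[0.6,0.7]$. Hence $\chi\le\frac13\log(0.8^2\cdot1.17)<0$. With probability tending to one, any given nonzero initial state converges to the origin. Its pattern has length of order $\sqrt N$, and its average IET tends to $0.55$.

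On the other hand, $\det(I+G(\tau))=4-6\tau$. So $G(\tau)$ has an eigenvalue below $-1$ when $\tau>2/3$, an event of $\nu$-probability $1/9$. By Remark 9, the loop is unstable with asymptotic probability at least $1-e^{-1/9}>0.1$.

*Example 2.* Consider the fifth-order companion system of [1, Example 2]. The spectrum of $A$ is $\{1,2,3,2\pm i\}$, and that of $A_c$ is $\{-0.1,-0.15,-0.2,-0.25,-0.3\}$. The spectra are disjoint, so $(K,A)$ is observable. Also $KA_cB=50.6125$, so (A1) holds.

Let $J\subset(0,\tau^*]$ with $\tau^*$ small enough. We do not claim that this covers the range used in [1]. Then (A3) holds, and $G(\tau)$ has five distinct positive eigenvalues. The number of invariant lines is asymptotically Poisson with mean $5$.

With limiting probability $1-e^{-1}$, some invariant line belongs to the dominant eigenvalue. By [1], such a line is asymptotically stable when it is interior to its cell. Even so, the volume of directions with eventually constant IETs tends to zero in probability.

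## V. Conclusion

We described the steady state of a fine, randomly filled region-based rule. Under (A1)–(A3), a given trajectory locks into a stable pattern of length of order $\sqrt N$ with probability tending to one. Transients, periods and basins follow the laws of a random map. Invariant lines and short orbits appear in Poisson numbers and attract a vanishing volume.

It remains open whether (A3) can be dropped for $n\ge3$. Other open directions are tables drawn from a fixed finite set of IETs, and the behavior of all initial states simultaneously.

## References

[1] A. Rajan and P. Tallapragada, "Analysis of inter-event times in linear systems under region-based self-triggered control," arXiv:2212.14273.

[2] C. Fiter, L. Hetel, W. Perruquetti and J.-P. Richard, "A state dependent sampling for linear state feedback," *Automatica*, vol. 48, 2012.

[3] R. Postoyan, R. G. Sanfelice and W. P. M. H. Heemels, "Explaining the 'mystery' of periodicity in inter-transmission times in two-dimensional event-triggered controlled systems," *IEEE Trans. Autom. Control*, vol. 68, 2023.

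[4] A. Rajan and P. Tallapragada, "Asymptotic behavior of inter-event times in planar systems under event-triggered control," arXiv:2201.02090.

[5] G. de A. Gleizer and M. Mazo Jr., "Chaos and order in event-triggered control," *IEEE Trans. Autom. Control*, vol. 68, pp. 6541–6556, 2023.

[6] A. Nogueira, B. Pires and R. A. Rosales, "Piecewise contractions defined by iterated function systems," arXiv:1408.1663.

[7] J. P. Gaivão and B. Pires, "Multi-dimensional piecewise contractions are asymptotically periodic," arXiv:2405.08444.

[8] T. Dessertaine and J.-P. Bouchaud, "Will random cone-wise linear systems be stable?" arXiv:2201.01324.

[9] B. Harris, "Probability distributions related to random mappings," *Ann. Math. Statist.*, vol. 31, 1960.

[10] D. Aldous, "Exchangeability and related topics," in *Lecture Notes in Mathematics*, vol. 1117, Springer, 1985.

[11] J. Pitman, *Combinatorial Stochastic Processes*, Springer, 2006.

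[12] O. E. Lanford III, "Informal remarks on the orbit structure of discrete approximations to chaotic maps," *Experimental Mathematics*, vol. 7, 1998.

[13] R. Arratia, L. Goldstein and L. Gordon, "Two moments suffice for Poisson approximations: the Chen–Stein method," *Ann. Probab.*, vol. 17, 1989.

[14] P. Bougerol and J. Lacroix, *Products of Random Matrices with Applications to Schrödinger Operators*, Birkhäuser, 1985.

[15] I. Ya. Goldsheid and G. A. Margulis, "Lyapunov indices of a product of random matrices," *Russian Math. Surveys*, vol. 44, 1989.

[16] I. Glazer, Y. I. Hendel and S. Sodin, "Integrability of pushforward measures by analytic maps," arXiv:2202.12446.
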